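# Efficient Bandit Multiclass Learning on Every Interval, without Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an efficient algorithm for $k$-class prediction with bandit feedback whose regret on *every* time interval $I\subseteq[T]$, against *every* linear competitor $U$, is
$$O\Big(\big(X\|U\|_F+\sqrt{\ln(3T/|I|)}\big)\sqrt{k|I|}\Big),$$
where $X$ bounds the norm of the instances. The bound holds for all the $\eta$-losses of Beygelzimer, Orabona and Zhang (2017), including the hinge loss, and the algorithm is told nothing about $I$, $U$ or $\eta$. For ordinary bandit regret, a guarantee on every interval is known to be impossible. The main ingredient is an exploration rule: lengthen the exploration period by one in each round, and halve it after each confident mistake. We also prove second-order, tracking and high-probability bounds. Finally, we show that reacting to mistakes is necessary, and that our bound on the whole horizon is optimal up to a constant in a broad class of learners.

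## 1 Introduction

A bandit multiclass learner sees an instance, guesses one of $k$ labels, and is told only whether the guess was right. Since the Banditron of Kakade et al. (2008), efficient learners have been judged by their *regret*: the number of mistakes minus the cumulative surrogate loss of a linear competitor $U$. Write $B=X\|U\|_F$, and assume $B\ge1$ in this section.

The first efficient $\tilde O(\sqrt T)$ guarantee for a hinge-type loss on arbitrary sequences is due to Beygelzimer, Orabona and Zhang (2017). Their algorithm, SOBA, competes with a range of losses $\ell_\eta$ at once, with regret proportional to $1/\eta$. Their Appendix E contains a second algorithm, with regret proportional to $1/\sqrt\eta$, which must be given $\eta$. They also observe that knowledge of $\|U\|_F$ would improve their hinge loss bounds, and dismiss that assumption as unrealistic.

Later work made the assumption. Van der Hoeven (2020) and van der Hoeven et al. (2021) obtained regret $O(kB\sqrt T)$ for several losses, including the hinge loss. Shibukawa et al. (2025) obtained $O(B\sqrt{kT})$ for the logistic loss. All three tune the exploration rate using $B$, and otherwise their bounds are quadratic in $B$. In a different direction, Foster et al. (2018) obtained $\tilde O(k\sqrt{dT})$ for the logistic loss in dimension $d$, with logarithmic dependence on $B$, at the cost of log-concave sampling.

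This raises a question: *must one pay for competing with all losses and all competitors at once?* In its strongest form, the question also lets the competitor choose the interval of time on which it is compared with the learner.

The general theory of bandits suggests that one must. No bandit algorithm has low regret on every interval (Daniely et al., 2015), unless it is given an additional query (Lu et al., 2024). Adapting at no cost to the complexity of the competitor is impossible. So is adapting to its number of switches against an adaptive adversary (Marinov and Zimmert, 2021; see Zhang, 2026, for oblivious ones). For surrogate regret, van der Hoeven et al. (2021) suggested plugging in a learner with dynamic regret, and Sakaue et al. (2025) proved tracking bounds with full information. We know of no interval guarantee under bandit feedback.

In this paper we show that there is essentially nothing to pay. The Self-Exciting Banditron Algorithm (SEBA) has the following regret on the whole horizon. On every interval $I$ it has the same regret with $|I|$ in place of $T$, up to a logarithmic term.

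| Algorithm | Loss | Regret on $[T]$ | Must be given |
|---|---|---|---|
| SOBA | $\ell_\eta$, restricted $\eta$ | $B^2+\frac k\eta\sqrt{dT\ln T}$ | – |
| Beygelzimer et al. (2017, App. E) | one $\ell_\eta$ | $k\sqrt{dT\ln T/\eta}$ | $\eta$, $B$ |
| van der Hoeven (2020) | hinge | $kB\sqrt T$ | $B$ |
| Shibukawa et al. (2025) | logistic | $B\sqrt{kT}$ | $B$ |
| SEBA, first order | every $\ell_\eta$, and logistic | $B\sqrt{kT}$ | – |
| SEBA, second order | as for SOBA | $k\sqrt{dT\ln T/\eta}$ | – |

The reason is that a convex surrogate charges at least two units for a confident mistake, while the learner pays one. Van der Hoeven (2020) spent this *surrogate gap* on the variance term of gradient descent. We spend it on future exploration. The schedule is the additive-increase, multiplicative-decrease rule of congestion control (Chiu and Jain, 1989), applied to the exploration period. It makes the mistakes pay for the exploration on every interval, and it keeps the suitably clipped importance weights at $O(k)$ on average.

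## 2 Definitions and Settings

Let $k,T\ge2$. In round $t\in[T]$, the adversary chooses $x_t\in\mathbb R^d$ with $\|x_t\|\le X$ and a label $y_t\in[k]$, possibly as a function of the past. The learner sees $x_t$, predicts $\tilde y_t$, and observes $\mathbb 1[\tilde y_t\ne y_t]$. It knows $T$ and $X$. For an interval $I\subseteq[T]$, let $M_I=\sum_{t\in I}\mathbb 1[\tilde y_t\neq y_t]$.

The symbol $\mathbb E_{t-1}$ denotes expectation given the first $t-1$ rounds and $(x_t,y_t)$. We identify $k\times d$ matrices with vectors in $\mathbb R^{kd}$, and write $u_1,\dots,u_k$ for the rows of $U$. The notation $O(\cdot)$ hides only absolute constants.

The margin of $U$ on $(x,y)$ is $\operatorname{mar}(U,x,y)=(Ux)_y-\max_{i\ne y}(Ux)_i$. For $\eta\in[0,1]$, the $\eta$-loss (Orabona et al., 2012; Beygelzimer et al., 2017) is
$$\ell_\eta(v)=\Big(1-\frac{2v}{2-\eta}+\frac{\eta v^2}{2-\eta}\Big)\mathbb 1[v\le1].$$
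It is nonnegative and nonincreasing. We write $\ell_\eta(U,x,y)=\ell_\eta(\operatorname{mar}(U,x,y))$ and $L_{\eta,I}(U)=\sum_{t\in I}\ell_\eta(U,x_t,y_t)$. The guarantee of SOBA covers the pairs $(U,\eta)$ with
$$0<\eta\le\min\Big(1,\ \frac{2}{2X\max_i\|u_i\|+1}\Big).\tag{1}$$

A *dyadic interval* is a set $\{r2^s+1,\dots,(r+1)2^s\}\subseteq[T]$ with integers $r,s\ge0$. Every interval is a disjoint union of dyadic intervals, with at most two of each length.

## 3 A Price for Confidence

Dropping the quadratic term of $\ell_\eta$ shows that
$$\ell_0\big(\tfrac{2}{2-\eta}U,x,y\big)\le \ell_\eta(U,x,y).\tag{2}$$
A hinge loss bound for all competitors therefore implies a bound for all $\eta$. By taking the tangent at zero, the same holds for any convex nonincreasing $\phi\ge0$ of the margin with $\phi(0)\ge1$. It also holds for the base-2 multiclass logistic loss, which is at least $\log_2(1+\exp(-\operatorname{mar}))$.

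It is convenient to allow an additional action $\bot$, meaning "guess uniformly". An *advice* is a distribution $q$ on $[k]\cup\{\bot\}$. Its *cost* is
$$c(q,y)=q(\bot)+2\sum_{i\in[k]\setminus\{y\}}q(i)\ \in[0,2].$$
This is twice the loss for classification with an abstain option of price $1/2$. Its connection to the multiclass hinge loss is due to Ramaswamy et al. (2018).

We turn scores into advice as van der Hoeven (2020) does. Let $i^*$ maximize $(Wx)_i$, and let $\Delta=\operatorname{mar}(W,x,i^*)\ge0$. The advice $q[W,x]$ puts mass $\min(1,\Delta)$ on $i^*$ and the rest on $\bot$.

**Lemma 1.** $c(q[W,x],y)\le\min\big(2,\ell_0(W,x,y)\big)$.

*Proof.* If $y=i^*$, the margin is $\Delta$ and the cost is $\max(0,1-\Delta)$. Otherwise the margin is at most $-\Delta$ and the cost is $1+\min(1,\Delta)$. ∎

A *base learner* is a deterministic algorithm that receives $x_t$, outputs an advice $q_t$, and then receives a weight $\omega_t\in[0,1]$. It sees $y_t$ only if $\omega_t>0$. A *benchmark* is a fixed sequence of bounded nonnegative functions $\phi_t(x,y)$.

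**Definition.** A base learner has *complexity* $C\ge0$ for a benchmark on $I$ if, for every subinterval $J\subseteq I$, a fresh copy run on $J$ satisfies
$$\sum_{t\in J}\omega_t\big(c(q_t,y_t)-\phi_t(x_t,y_t)\big)\le C+\sum_{t\in J}\omega_t^2\tag{3}$$
for all sequences of examples and weights.

We use two families of base learners. Both start from the zero matrix and output $q[W_t,x_t]$. Let $\bar y_t$ maximize $(W_tx_t)_i$ over $i\neq y_t$, and set
$$z_t=(\mathbf e_{y_t}-\mathbf e_{\bar y_t})\otimes x_t,\qquad \chi_t=\mathbb 1[\langle W_t,z_t\rangle<1].$$

- The first-order learner $\mathcal G_R$, for $R\in(0,\infty]$, takes $W_{t+1}$ to be the projection of $W_t+\omega_t\chi_tz_t/X^2$ onto the Frobenius ball of radius $R$.
- The second-order learner $\mathcal S_\kappa$, for $\kappa\in(0,\frac14]$, uses a least squares update like that of SOBA:
$$A_t=X^2\,\mathrm{Id}+\sum_{s\le t}\omega_s\chi_sz_sz_s^\top,\qquad W_{t+1}=\frac1{2\kappa}A_t^{-1}\sum_{s\le t}\omega_s\chi_sz_s .$$

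**Lemma 2.** On every interval:

1. $\mathcal G_\infty$ has complexity $X^2\|U\|_F^2/2$ for $\ell_0(U,\cdot)$.
2. If $\|U_t\|_F\le R$ and $\sum_t\|U_t-U_{t-1}\|_F\le P$, then $\mathcal G_R$ has complexity $X^2(R^2/2+2RP)$ for $\ell_0(U_t,\cdot)$.
3. If (1) holds and $\eta/8<\kappa\le\eta/4$, then $\mathcal S_\kappa$ has complexity $6kd\ln(1+T)/\eta$ for $\ell_\eta(U,\cdot)$.

The proof uses standard arguments and is in Appendix B.

## 4 Self-Exciting Banditron Algorithm

SEBA is given $N$ base learners. An *expert* $e=(\mathcal A,J,j)$ consists of a base learner $\mathcal A$, a dyadic interval $J$, and an integer $0\le j\le\log_2|J|$. It runs its own copy of $\mathcal A$ during $J$. Its *rate* and *prior* are
$$\lambda_e=2^j\sqrt{k/|J|},\qquad \pi_e=\frac{2^{-j}|J|^2}{4NT^2}.$$
There are at most $T/n$ dyadic intervals of length $n$, so $\sum_e\pi_e\le1$. Let $\mathcal E_t$ be the set of experts whose interval contains $t$.

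---

**Algorithm 1: Self-Exciting Banditron Algorithm (SEBA)**

Initialize $\tau_1=2$ and $w_e=\pi_e$ for all $e$. For $t=1,\dots,T$:

1. Receive $x_t$ and the advice $q_{t,e}$ of each $e\in\mathcal E_t$. Set $\gamma_t=1/\tau_t$.
2. For $\rho>0$, let $Q_\rho$ be the average of the $q_{t,e}$ with weights proportional to $w_e\min(\lambda_e,\rho)$. Let $\rho_t$ be the first $\rho$ among $\gamma_t,2\gamma_t,4\gamma_t,\dots$ such that $Q_\rho(\bot)\le4\rho$. Set $q_t=Q_{\rho_t}$.
3. With probability $\gamma_t$ set $\hat y_t=\bot$. Otherwise draw $\hat y_t\sim q_t$.
4. If $\hat y_t=\bot$, predict a uniformly random $\tilde y_t\in[k]$. Otherwise predict $\tilde y_t=\hat y_t$. Let $p_t$ be the resulting distribution of $\tilde y_t$.
5. Set $\sigma_t=\mathbb 1[\hat y_t\ne\bot,\ \tilde y_t\ne y_t]$ and
$$\tau_{t+1}=2^{-\sigma_t}\tau_t+1.$$
6. Give each $e\in\mathcal E_t$ the weight
$$\omega_{t,e}=\mathbb 1[\tilde y_t=y_t]\,\frac{\min(\lambda_e,\rho_t)}{k\,p_t(\tilde y_t)}.$$
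If $\tilde y_t=y_t$, also give it $y_t$, and multiply $w_e$ by $1+\frac14\omega_{t,e}\big(c(q_t,y_t)-c(q_{t,e},y_t)\big)$.

---

Step 5 is the exploration rule, and $\sigma_t$ indicates a confident mistake. Step 6 is the Prod update with several learning rates (Cesa-Bianchi et al., 2007; Gaillard et al., 2014), applied to dyadic intervals as in Daniely et al. (2015).

Step 2 resolves a circularity. An expert can only learn as fast as the current exploration allows, so its rate is capped at $\rho_t$. But the advice $\bot$ is itself a source of exploration, and its probability depends on the cap. The search finds a cap that agrees with this probability up to a constant. It stops at the latest when $\rho\ge1/4$.

The next lemma contains the two properties of the exploration rule that we need. It holds for any binary sequence $(\sigma_t)$.

**Lemma 3.** For every interval $J$ of length $n$ and every $\lambda>0$,
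$$\sum_{t\in J}\gamma_t\le\sum_{t\in J}\sigma_t+\ln(1+n),\tag{4}$$
$$\sum_{t\in J}\sigma_t\min(1,\lambda/\gamma_t)\le 8\lambda n+4\ln(2T/n).\tag{5}$$

Inequality (4) says that the mistakes in an interval pay for the exploration in it. Inequality (5) says that the rule is as useful as a constant exploration rate $\lambda$, for all $\lambda$ at once. Indeed, apart from a logarithmic term, only $O(\lambda n)$ confident mistakes occur while $\gamma_t<\lambda$, and $\lambda n$ is what exploring at rate $\lambda$ would have cost.

Our main result is a black-box reduction.

**Theorem 1.** Fix an interval $I$ and a benchmark. If one of the $N$ base learners has complexity $C$ for this benchmark on $I$, then SEBA satisfies
$$\mathbb E[M_I]\le\mathbb E\Big[\sum_{t\in I}\phi_t(x_t,y_t)\Big]+O\Big(\sqrt{k|I|\big(C+\ln(3NT/|I|)\big)}\Big).$$

**Theorem 2.** SEBA has the following guarantees on every interval $I$.

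1. With the single base learner $\mathcal G_\infty$, for every $U$ and every $\eta\in[0,1]$,
$$\mathbb E[M_I-L_{\eta,I}(U)]\le O\Big(\big(X\|U\|_F+\sqrt{\ln(3T/|I|)}\big)\sqrt{k|I|}\Big).$$
2. With the base learners $\mathcal G_{2^i/X}$, $0\le i\le\lceil\log_2T\rceil$, for every $\eta\in[0,1]$, every $D\ge1/X$, and every sequence $(U_t)_{t\in I}$ with norms at most $D$ and path length $P$,
$$\mathbb E\Big[M_I-\sum_{t\in I}\ell_\eta(U_t,x_t,y_t)\Big]\le O\Big(\sqrt{k|I|\,(X^2D^2+X^2DP+\ln T)}\Big).$$
3. With the base learners $\mathcal S_{2^{-i}}$, $2\le i\le3+\log_2T$, for every $(U,\eta)$ satisfying (1),
$$\mathbb E[M_I-L_{\eta,I}(U)]\le O\Big(k\sqrt{d|I|\ln T/\eta}\Big).$$

On $I=[T]$, the first bound is $O((1+X\|U\|_F)\sqrt{kT})$, with no logarithmic factor. Condition (1) forces $1/\eta\ge\max(1,X\|U\|_F/\sqrt k)$, so this improves the bound of SOBA by a factor of order at least $\sqrt{d\ln T}$ wherever the latter applies. The third bound attains the tuned rate of Beygelzimer et al. (2017, Appendix E) for all $\eta$ simultaneously. Running all these base learners together gives the three bounds at once, with $\ln(3NT/|I|)$ and $N=O(\ln T)$ in the first.

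The algorithm is efficient. We have $|\mathcal E_t|=O(N\ln^2T)$. Step 2 tries $O(\ln T)$ values of $\rho$, and the experts can be grouped by their $O(\ln T)$ distinct rates. The first version therefore uses $O(kd\ln^2T)$ memory and time per round.

For this version, the interval and the competitor may even be chosen in hindsight.

**Theorem 3.** Run SEBA with $\mathcal G_\infty$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $I$, all $U$ and all $\eta\in[0,1]$,
$$M_I\le L_{\eta,I}(U)+O\Big((1+X\|U\|_F)\sqrt{k|I|\ln(T/\delta)}\Big).$$

In particular, the regret against a piecewise constant competitor with $S$ pieces and norms at most $D$ is $O\big((1+XD)\sqrt{kST\ln(T/\delta)}\big)$. This holds for unknown $S$ and $D$, against an adaptive adversary. Theorem 3 is proved in Appendix A.

### 4.1 Proof of Theorem 1

Note that $2\le\tau_t\le t+1$, so $\gamma_t\le1/2$. Write
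$$a_t=q_t(\bot),\qquad b_t=1-a_t-q_t(y_t),\qquad c_t=c(q_t,y_t)=a_t+2b_t .$$
Then $\mathbb E_{t-1}[\sigma_t]=(1-\gamma_t)b_t\ge b_t/2$, and
$$p_t(i)=(1-\gamma_t)q_t(i)+\frac{\gamma_t+(1-\gamma_t)a_t}{k}.\tag{6}$$

**Lemma 4.** We have $\gamma_t\le\rho_t$, $a_t\le4\rho_t$, and $p_t(i)\ge\rho_t/k$ for all $i$. In particular, $\omega_{t,e}\in[0,1]$.

*Proof.* The first two claims hold by construction. By (6), $kp_t(i)\ge\max(\gamma_t,a_t)$. This proves the third claim when $\rho_t=\gamma_t$.

Otherwise the search rejected $\rho_t/2$, so $Q_{\rho_t/2}(\bot)>2\rho_t$. Doubling $\rho$ multiplies each weight $w_e\min(\lambda_e,\rho)$ by a factor in $[1,2]$. Hence $a_t\ge\frac12Q_{\rho_t/2}(\bot)>\rho_t$. ∎

**Lemma 5.** For every expert $e$ with interval $J$, and every outcome of the randomness,
$$\sum_{t\in J}\omega_{t,e}\big(c_t-c(q_{t,e},y_t)\big)\le4\ln(1/\pi_e)+\sum_{t\in J}\omega_{t,e}^2 .$$

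*Proof.* Let $r_{t,e}=c_t-c(q_{t,e},y_t)\in[-2,2]$. Since $|\omega_{t,e}r_{t,e}/4|\le1/2$, the weights stay positive.

The cost is linear in the advice, and $w_e\omega_{t,e}$ is proportional to the weight of $e$ in $q_t$. Therefore $\sum_{e\in\mathcal E_t}w_e\omega_{t,e}r_{t,e}=0$, and the total weight of all experts never changes. The final value of $w_e$ is thus at most $1$. Using $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$,
$$0\ge\ln\pi_e+\frac14\sum_{t\in J}\omega_{t,e}r_{t,e}-\frac14\sum_{t\in J}\omega_{t,e}^2 .\qquad∎$$

Now fix an expert $e$, with interval $J$ of length $n$ and rate $\lambda$. Set
$$\omega_t=\omega_{t,e},\qquad\theta=\frac\lambda k,\qquad \nu_t=\frac{\min(\lambda,\rho_t)}k,$$
$$\mu_t=\min(1,\lambda/\gamma_t),\qquad H_t=4\lambda+4\mu_t\,\mathbb E_{t-1}[\sigma_t].$$
The quantity $H_t$ controls both the variance of the weights and the bias caused by the cap.

**Lemma 6.** We have $\mathbb E_{t-1}[\omega_t]=\nu_t$, $\ \mathbb E_{t-1}[\omega_t^2]\le\theta H_t$, and $(\theta-\nu_t)c_t\le\theta H_t$.

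*Proof.* The first claim is immediate. For the others we use $H_t\ge4\lambda+2b_t\mu_t$.

We have $\mathbb E_{t-1}[\omega_t^2]=\nu_t^2/p_t(y_t)\le\theta\,\nu_t/p_t(y_t)$. There are two cases.

- If $b_t\le1/2$, then $q_t(y_t)+a_t\ge1/2$, and (6) gives $p_t(y_t)\ge1/(2k)$. So $\nu_t/p_t(y_t)\le2\lambda$.
- If $b_t>1/2$, then Lemma 4 gives $\nu_t/p_t(y_t)\le\min(1,\lambda/\rho_t)\le\mu_t\le2b_t\mu_t$.

For the last claim, the left side vanishes if $\rho_t\ge\lambda$. If $\rho_t<\lambda$, then Lemma 4 gives $a_t\le4\lambda$ and $\mu_t=1$, so $c_t\le4\lambda+2b_t\mu_t$. ∎

*Proof of Theorem 1.* We first pay for the exploration. Let $\hat c_t=\mathbb 1[\hat y_t=\bot]+2\sigma_t$. Then
$$\mathbb 1[\tilde y_t\ne y_t]\le\hat c_t-\sigma_t,\qquad \mathbb E_{t-1}[\hat c_t]=\gamma_t+(1-\gamma_t)c_t\le\gamma_t+c_t .$$
By (4),
$$M_I\le\sum_{t\in I}c_t+\sum_{t\in I}\big(\hat c_t-\mathbb E_{t-1}[\hat c_t]\big)+\ln(1+|I|).\tag{7}$$
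The middle sum has mean zero. It remains to compare $c_t$ with $\phi_t:=\phi_t(x_t,y_t)$.

Let $J\subseteq I$ be a dyadic interval of length $n$, and let $K_n=C+\ln(3NT/n)\ge1$. We claim that
$$\mathbb E\sum_{t\in J}(c_t-\phi_t)\le180\sqrt{knK_n}.\tag{8}$$
If $K_n>n$, this follows from $c_t\le2$. Otherwise choose $j$ with $2^j\le\sqrt{K_n}<2^{j+1}$. Consider the expert $e=(\mathcal A,J,j)$, where $\mathcal A$ is the base learner of complexity $C$. It satisfies
$$\tfrac12\sqrt{kK_n/n}\le\lambda\le\sqrt{kK_n/n}$$
and
$$C+4\ln(1/\pi_e)\le C+8\ln(2NT/n)+4j\le12K_n .$$
Adding (3) to Lemma 5 gives
$$\sum_{t\in J}\omega_t(c_t-\phi_t)\le12K_n+2\sum_{t\in J}\omega_t^2 .$$
Since $\phi_t\ge0$ and $\nu_t\le\theta$, Lemma 6 gives
$$\theta(c_t-\phi_t)\le\nu_t(c_t-\phi_t)+\theta H_t .\tag{9}$$
Both $c_t$ and $\phi_t$ are determined before the learner's draws in round $t$. We take expectations in the last two displays, use Lemma 6, and divide by $\theta$:
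$$\mathbb E\sum_{t\in J}(c_t-\phi_t)\le\frac{12kK_n}{\lambda}+3\,\mathbb E\sum_{t\in J}H_t .$$
By (5),
$$\mathbb E\sum_{t\in J}H_t=4\lambda n+4\,\mathbb E\sum_{t\in J}\sigma_t\mu_t\le36\lambda n+16\ln(2T/n).$$
The left side of (8) is therefore at most $(24+108)\sqrt{knK_n}+48K_n$. As $K_n\le n$, this proves (8).

Finally, split $I$ into dyadic intervals, with at most two of each length. We have $K_n\le K_{|I|}(1+\ln(|I|/n))$. The sum of $\sqrt{n(1+\ln(|I|/n))}$ over powers of two $n\le|I|$ is $O(\sqrt{|I|})$. Summing (8) and substituting in (7) completes the proof. ∎

*Proof of Lemma 3.* Let $J=\{s,\dots,s+n-1\}$. By Step 5, $\ln(\tau_{t+1}-1)=\ln\tau_t-\sigma_t\ln2$. Hence
$$\gamma_t\le\ln\tau_t-\ln(\tau_t-1)=\sigma_t\ln2+\ln(\tau_{t+1}-1)-\ln(\tau_t-1).$$
Sum over $J$. Since $\tau_s-1\ge1$ and $\tau_{s+n}\le\tau_s+n$, we obtain (4).

For (5), let $\Psi(\tau)=\ln(1+\lambda\tau)\ge0$. Adding one to $\tau$ increases $\Psi$ by at most $\lambda$. With $v=\lambda\tau$, halving $\tau$ decreases $\Psi$ by
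$$\ln\frac{1+v}{1+v/2}\ge\frac{v}{2(1+v)}\ge\frac{\min(1,v)}4 .$$
The left side of (5) is thus at most $4\lambda n+4\Psi(\tau_s)$. Since $\tau_s\le2T$,
$$\Psi(\tau_s)\le\ln\big((2T/n)(1+\lambda n)\big)\le\ln(2T/n)+\lambda n.\qquad∎$$

### 4.2 Proof of Theorem 2

In parts 1 and 2 it suffices to treat $\eta=0$, because the rescaling in (2) at most doubles norms and path lengths. Part 1 is then Theorem 1 combined with Lemma 2(1).

Part 2 is trivial if $XD>T$. Otherwise one of the radii lies in $[D,2D]$, and we use Lemma 2(2).

Part 3 is trivial if $\eta<1/T$. Otherwise one of the values of $\kappa$ lies in $(\eta/8,\eta/4]$, and we use Lemma 2(3). ∎

## 5 Lower Bounds

We first show that reacting to mistakes is necessary. Following Beygelzimer et al. (2019), call a learner *ignorant* if $p_t$ depends only on $x_t$, a random seed, and the list of examples it has classified correctly. SOBA with a fixed exploration rate is ignorant.

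**Theorem 4.** Let $d=1$ and $x_t=1$ for all $t$. Suppose an ignorant learner makes at most $R$ expected mistakes when all labels are $1$, where $k-1\le R\le(k-1)T/4$. Then there is a label sequence, and an interval $I$ of length $\lfloor(k-1)T/(4R)\rfloor$ on which the label is constant, such that $\mathbb E[M_I]\ge|I|/2$.

*Proof.* On the all-ones sequence, some round $s\le\lceil T/2\rceil$ has $\mathbb E[1-p_s(1)]\le2R/T$. So some label $y\neq1$ has $\mathbb E[p_s(y)]\le2R/((k-1)T)$. Change the label to $y$ from round $s$ on, and let $I$ start at $s$.

The learner's distribution stays equal to $p_s$ until it predicts $y$. The probability that it makes any correct prediction in $I$ is therefore at most $|I|\,\mathbb E[p_s(y)]\le1/2$. ∎

An ignorant learner with regret of order $\sqrt{kT}$ thus has linear regret on an interval of length of order $\sqrt{kT}$, against a competitor of norm one.

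Next, call a learner *anchored* if all it is shown of $x_t$ is $\|x_t\|$ and the products $\langle x_t,x_s\rangle$ for the rounds $s<t$ in which it was correct. It may remember everything it has been shown, together with all its predictions and all the feedback. Its computation is unrestricted.

In kernel form, SOBA (with fixed or adaptive exploration), the algorithm of van der Hoeven (2020), and the three versions of SEBA are all anchored. The following theorem is in the spirit of the $\sqrt T$ lower bound for ignorant learners of Beygelzimer et al. (2019). It shows that, for anchored learners, Theorem 2(1) on $[T]$ has the optimal dependence on $k$, $T$ and $\|U\|_F$, even if they are given the norm.

**Theorem 5.** Let $m\ge1$ be an integer, $T\ge4m(k-1)$, and $d=1+m+T$. For every anchored learner there is a sequence of examples with $\|x_t\|=1$, and a matrix $U$ with $\|U\|_F^2=8m+2$ and margin $1$ on every example, such that
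$$\mathbb E[M_{[T]}]\ge\tfrac1{32}\sqrt{m(k-1)T}.$$

*Proof.* Let $r=\sqrt{m(k-1)T}$, so that $2m\le r\le T/2$. We prove the bound on average over a random sequence.

Let $f_0,\dots,f_{m+T}$ be orthonormal, and let $Y_1,\dots,Y_m$ be independent and uniform on $\{2,\dots,k\}$. Each round independently receives a type $i_t$. It equals each $i\in[m]$ with probability $r/(mT)$, and equals $0$ otherwise. Set
$$(x_t,y_t)=\begin{cases}\big((f_0+f_{m+t})/\sqrt2,\ 1\big)&\text{if }i_t=0,\\ \big((f_0+f_{i_t})/\sqrt2,\ Y_{i_t}\big)&\text{if }i_t\ge1.\end{cases}$$
The matrix with rows $u_1=\sqrt2f_0$ and $u_y=2\sqrt2\sum_{i:Y_i=y}f_i$ for $y\ge2$ has the stated norm and margin.

Say that a type $i\geq 1$ is *discovered* at the first round of that type in which the learner is correct. In a round of type $0$, or of a type not yet discovered, all products shown equal $1/2$. View the learner as a deterministic function of a random seed. Let $g_t$ be the prediction it would make in round $t$ if all products shown were $1/2$. Then $g_t$ is independent of $i_t$.

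Let $G=\sum_t\mathbb 1[g_t\ne1]$. The rounds of type $0$ show that $\mathbb E[M_{[T]}]\ge\mathbb E[G]/2$. Suppose for a contradiction that $\mathbb E[M_{[T]}]<r/32$. Then $\Pr[G>r/4]\le1/4$ by Markov's inequality.

Fix $i\in[m]$. Consider the modified game in which every round of type $i$ is reported, and treated, as a mistake. It is independent of $Y_i$. It also agrees with the real game up to and including the prediction that discovers $i$. Let $g_t'$ be the analogue of $g_t$ in the modified game, and let $F_t$ be the event that $g'_t\neq1$ and $\sum_{s\le t}\mathbb 1[g_s'\neq1]\le r/4$.

If $i$ is discovered and $G\le r/4$, then for some $t$ the event $F_t$ occurs, $i_t=i$, and $g_t'=Y_i$. The variables $(\mathbb 1[F_t],g'_t)$, $i_t$ and $Y_i$ are independent. So this has probability at most
$$\sum_t\Pr[F_t]\cdot\frac r{mT}\cdot\frac1{k-1}\le\frac{r^2}{4m(k-1)T}=\frac14 .$$
Hence $i$ is ever discovered with probability at most $1/2$.

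Among the rounds of type $i$ that begin with $i$ undiscovered, all are mistakes except possibly the round of discovery. The expected number of mistakes of type $i$ is therefore at least $r/(2m)-1/2$. Summing over $i$ gives $\mathbb E[M_{[T]}]\ge(r-m)/2\ge r/4$, a contradiction. ∎

Some restriction on the learner is needed in Theorem 5. On separable data, inefficient unrestricted learners make a number of mistakes independent of $T$ (Daniely and Helbertal, 2013).

## 6 Discussion and Future Work

In bandit multiclass learning, one algorithm can compete with all $\eta$-losses, all competitors and all intervals at once. The exploration this requires is paid for by the gap between the surrogate loss and the 0-1 loss. Multiplicative slack is known to help in bandit problems with explicitly listed arms or policies (Lykouris et al., 2018). Here Lemma 3 turns such slack into a reduction that needs only full-information learners. Two questions remain.

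1. Is the term $\sqrt{k|I|\ln(3T/|I|)}$ necessary for anchored learners? Theorem 5 matches only the term involving $\|U\|_F$.
2. Can the same guarantees be obtained in $O(kd)$ time per round, with a single weight matrix?

## Appendix A. The High-Probability Bound

We use two concentration facts, valid for every $\Lambda>0$.

**(F1)** If $Y_t\in[0,1]$ is adapted, then each of the inequalities
$$\sum_t\mathbb E_{t-1}[Y_t]\le2\sum_tY_t+2\Lambda,\qquad\sum_tY_t\le2\sum_t\mathbb E_{t-1}[Y_t]+\Lambda$$
fails with probability at most $\exp(-\Lambda)$. This follows from Markov's inequality, because $\mathbb E\exp(-Y)\le\exp(-\mathbb EY/2)$ and $\mathbb E\exp(Y)\le\exp(2\mathbb EY)$ for $Y\in[0,1]$.

**(F2)** (Pinelis, 1994, Theorem 3.4, in Bernstein form.) Let $d_t$ be martingale differences in a Euclidean space. Suppose $\|d_t\|\le a$ and $\sum_t\mathbb E_{t-1}\|d_t\|^2\le V$ almost surely. Then
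$$\Pr\Big[\Big\|\sum_td_t\Big\|\ge r\Big]\le2\exp\Big(-\frac{r^2}{2(V+ar/3)}\Big).$$
For $a=3$ and $r=\sqrt{2V\Lambda}+2\Lambda$, the right side is at most $2\exp(-\Lambda)$.

*Proof of Theorem 3.* By (2), it suffices to treat $\eta=0$. Let $\Lambda=\ln(9T^2/\delta)$. Fix an expert $e$ and use the notation of Lemma 6. Unless indicated otherwise, sums are over its interval $J$.

By (5) and (F1) applied to $\sigma_t\mu_t$, and then by Lemma 6 and (F1) applied to $\omega_t^2$,
$$\sum_tH_t\le H:=68\lambda n+40\Lambda,\qquad\sum_t\omega_t^2\le2\theta H+\Lambda,\tag{10}$$
except with probability $2\exp(-\Lambda)$.

Let $z_t$ and $\chi_t$ belong to this expert's copy of $\mathcal G_\infty$. They are defined using $y_t$, whether or not it is revealed. Set
$$\xi_t=(c_t-\chi_t,\ \chi_tz_t/X)\in\mathbb R\times\mathbb R^{kd},\qquad Z=\sum_t(\nu_t-\omega_t)\xi_t .$$
The vector $\xi_t$ is determined before the draws of round $t$, and $\|\xi_t\|\le3$. The summands of $Z$ are therefore martingale differences of norm at most $3$, with conditional second moment at most $9\theta H_t$.

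Stop this sum before the first round at which the running total of $H_t$ exceeds $H$, and apply (F2). Except with total probability $4\exp(-\Lambda)$, we obtain both (10) and
$$\|Z\|\le\sqrt{18\theta H\Lambda}+2\Lambda.\tag{11}$$

For a fixed $I$, the Azuma–Hoeffding inequality bounds the middle sum in (7) by $\sqrt{2|I|\Lambda}$, except with probability $\exp(-\Lambda)$. There are at most $2T^2$ experts and $T^2$ intervals. All these events thus hold together with probability at least $1-\delta$. None of them involves $U$.

Now take any $U$, and let $\bar B=1+X\|U\|_F$. The vector $v=(1,XU)$ has norm at most $\bar B$, and
$$\langle\xi_t,v\rangle=c_t-\chi_t(1-\langle U,z_t\rangle)\ge c_t-\ell_0(U,x_t,y_t).$$
Inequality (12) of Appendix B and Lemma 5 give
$$\sum_t\omega_t\langle\xi_t,v\rangle\le\bar B^2/2+4\ln(1/\pi_e)+2\sum_t\omega_t^2 .$$
Combine this with (9), (10), (11) and $\ln(1/\pi_e)=O(\Lambda)$:
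$$\theta\sum_t\big(c_t-\ell_0(U,x_t,y_t)\big)\le\sum_t\omega_t\langle\xi_t,v\rangle+\bar B\|Z\|+\theta H\le O(\bar B^2\Lambda+\theta H).$$
The last step uses $\bar B\sqrt{\theta H\Lambda}\le\bar B^2\Lambda+\theta H$. With $K=\bar B^2\Lambda$, every expert therefore gives
$$\sum_{t\in J}\big(c_t-\ell_0(U,x_t,y_t)\big)\le O(kK/\lambda+\lambda n+K).$$
If $K\le n$, the choice $2^j\le\sqrt K<2^{j+1}$ makes this $O(\sqrt{knK})$. If $K>n$, that bound is trivial. Summing over the dyadic pieces of $I$ and using (7) finishes the proof. ∎

## Appendix B. Deferred Proofs

*Proof of Lemma 2.* Write $m_t=\langle W_t,z_t\rangle=\operatorname{mar}(W_t,x_t,y_t)$ and $\bar m_t=\max(m_t,-1)$. By Lemma 1,
$$c(q_t,y_t)\le\chi_t(1-\bar m_t)\le\chi_t(1-m_t).$$
Also $\|z_t\|^2\le2X^2$, and $\langle U,z_t\rangle\ge\operatorname{mar}(U,x_t,y_t)$ for every $U$.

**Parts 1 and 2.** We follow Zinkevich (2003). Let $\|U\|_F\le R$. Projection does not increase the distance to $U$, so expanding the square gives
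$$\omega_t\Big(c(q_t,y_t)-\chi_t\big(1-\langle U,z_t\rangle\big)\Big)\le\frac{X^2}2\Big(\|W_t-U\|_F^2-\|W_{t+1}-U\|_F^2\Big)+\omega_t^2.\tag{12}$$
We have $\chi_t(1-\langle U,z_t\rangle)\le\ell_0(U,x_t,y_t)$, and summing proves part 1.

For part 2, use (12) with $U=U_t$ and sum. The additional terms satisfy
$$\|W_t-U_t\|_F^2-\|W_t-U_{t-1}\|_F^2\le4R\,\|U_t-U_{t-1}\|_F .$$

**Part 3.** Let $h=1/(2\kappa)\ge2$, $\alpha_t=\omega_t\chi_t$, and $\zeta_t=\alpha_tz_t^\top A_t^{-1}z_t\in[0,1]$. The learner runs ridge regression on the vectors $\sqrt{\alpha_t}z_t$ with targets $\sqrt{\alpha_t}h$. The online least squares inequality (Azoury and Warmuth, 2001; see Beygelzimer et al., 2017, Appendix C) states that for every $V$,
$$\sum_t\alpha_t(m_t-h)^2(1-\zeta_t)\le X^2\|V\|_F^2+\sum_t\alpha_t(\langle V,z_t\rangle-h)^2 .$$
The log-determinant inequality (Hazan et al., 2007, Lemma 11) gives
$$\sum_t\zeta_t\le kd\ln\big(1+2T/(kd)\big)\le kd\ln(1+T).$$

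If $\alpha_t>0$, then $m_t\le\bar m_t<1$, and so
$$\alpha_t(m_t-h)^2(1-\zeta_t)\ge\alpha_t(\bar m_t-h)^2-(1+h)^2\zeta_t .$$
Multiply the least squares inequality by $\kappa$, and use the identity $\kappa(v-h)^2=(\kappa h^2-1)+(1-v+\kappa v^2)$ on both sides. This gives
$$\sum_t\omega_tc(q_t,y_t)\le\sum_t\alpha_t\big(1-\langle V,z_t\rangle+\kappa\langle V,z_t\rangle^2\big)+\kappa X^2\|V\|_F^2+\kappa(1+h)^2kd\ln(1+T).$$

Take $V=\frac2{2-\eta}U$ and $v=\langle U,z_t\rangle$. Since $\kappa\le\eta/4$, the expression in parentheses is at most
$$1-\frac{2v}{2-\eta}+\frac{\eta v^2}{2-\eta}.$$
This quadratic has roots $1$ and $(2-\eta)/\eta$, and (1) ensures $v\le(2-\eta)/\eta$. It is therefore at most $\ell_\eta(v)\le\ell_\eta(U,x_t,y_t)$.

Finally, (1) gives $\kappa X^2\|V\|_F^2\le\eta X^2\|U\|_F^2\le k/\eta$, and we have $\kappa(1+h)^2\le9/(16\kappa)\le9/(2\eta)$. The last two terms thus add up to at most $6kd\ln(1+T)/\eta$. ∎
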